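# The price of ranks: sharp efficiency bounds for RankLasso with discrete predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** RankLasso selects predictors by running Lasso on the ranks of the response. Its theory rests on a linearity condition that fails for genotypes, although in simulations it treats independent genotypes just like normal predictors. We determine how much signal the rank transformation can destroy in a transformation model with arbitrary independent predictors. The classical efficiency bounds, 108/125 for ranks and 1 for normal scores, turn out not to hold uniformly in the noise distribution. For every predictor with kurtosis at most 9, every effect size and every continuous noise with finite variance, the efficiency of ranks is at least 27/125, and this constant is sharp. For weak effects and general scores, the worst-case efficiency is the classical bound multiplied by $\chi^2$, where $\chi\in[1/2,1]$ depends only on the law of the predictor. We characterize both extreme values of $\chi$ and compute it for genotypes. These constants give the exact sample size that RankLasso needs for model selection. A simple correction removes the factor $\chi^2$ and, with normal scores, attains the best threshold possible for any method.

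**List of keywords:** Lasso, model selection, ranks, Hodges–Lehmann bound, Chernoff–Savage theorem, genotypes

## 1. Introduction

A search for a few relevant predictors among very many often begins by replacing the response with its ranks or its normal scores. In genetic association studies the second operation is known as the inverse normal transformation [1, 13]. We study the cost of this step in the model
$$Y_i=g(L_i),\qquad L_i=\beta^\top X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $X_i\in\mathbb R^p$, the link $g$ is strictly increasing, and both $g$ and the noise distribution are unknown. The aim is to find $T=\{j:\beta_j\ne0\}$. Given the ranks $R_i$ of the responses and scores $a_1\le\dots\le a_n$, one computes
$$\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \frac1{2n}\sum_{i=1}^n\big(a_{R_i}-\theta^\top X_i\big)^2+\lambda|\theta|_1,\qquad \hat T=\{j:\hat\theta_j\neq0\}. \tag{2}$$
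With scores linear in the rank this is RankLasso.

Wang and Zhu [18] and Rejchel and Bogdan [15] proved selection consistency of RankLasso and its modifications, and Tang et al. [16] treated best subset selection on ranks. These papers assume that the conditional mean of the predictors given the index $\beta^\top X_1$ is linear, which makes the target of (2) a multiple of $\beta$. Related results for Gaussian designs are in [14]. Regression on ranks without linearity is studied in [3, 11], which concern inference and the interpretation of the coefficients.

The linearity condition fails for genotypes of Single Nucleotide Polymorphisms (SNPs). Nevertheless, Rejchel and Bogdan [15, Section 3, Scenario 2] observed almost the same performance for independent SNPs as for independent normal predictors. This suggests our question: *does RankLasso always retain the signal of a non-Gaussian predictor, and exactly how much of it can be lost?*

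Classical theory seems to give a reassuring answer. Whatever the law of the predictor, the Pitman efficiency relative to least squares is at least $108/125$ for ranks [9] and at least $1$ for normal scores [2]. Extensions can be found in [5, 8]. In these results the noise distribution is fixed first and the effect then tends to zero. A sample size that is to suffice for *every* noise distribution requires the opposite order, as in the notion of efficiency of Hoeffding and Rosenblatt [10]. The distinction matters in regression, because the noise seen by one predictor contains the effects of all the others.

We show that the two orders give different answers.

- RankLasso targets the correct signs for all independent predictors. Its efficiency is at least $27/125$ for effects of any size, provided the kurtosis is at most 9 (Theorem 1).
- For weak effects the exact worst-case efficiency is the classical bound times $\chi^2$ (Theorem 2). Here $\chi=1$ for normal predictors, $\chi=1/2$ for binary ones, and $\chi=(1+\nu(1-\nu))/2$ for a SNP with allele frequency $\nu$ (Theorem 3).
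- These constants are the exact thresholds for model selection by (2) (Theorem 5). In the worst case RankLasso needs between 2.56 and 3.37 times more observations for the SNPs of [15] than for normal predictors.
- One additional rank statistic removes this loss (Theorem 6).

We are not aware of earlier sharp uniform versions of the two classical bounds. Our results are confined to independent predictors and to model (1), which is a special case of the single index model of [15].

Section 2 states the results and ends with an outline of the arguments. Section 3 contains exact examples. All proofs are in the appendix.

## 2. Efficiency and model selection properties of RankLasso

### 2.1 Assumptions and notation

**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d. and $X_{11},\dots,X_{1p},\varepsilon_1$ are independent. Each $X_{1j}$ has mean 0 and variance 1. The distribution function of $\varepsilon_1$ is continuous.

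**Assumption 2.** The score function $J\in C^1(0,1)$ satisfies $\int_0^1J=0$, $\int_0^1J^2=1$ and, for some positive constants,
$$c_J\le J'(t)\le \frac{C_J}{t(1-t)}.$$
The scores are $a_i=\mathbb EJ(W_{(i)})$, where $W_{(i)}$ are the order statistics of $n$ independent uniform variables on $(0,1)$.

Normal scores correspond to $J=\Phi^{-1}$ and RankLasso to the Wilcoxon score $J_{\rm w}(t)=\sqrt{12}\,(t-1/2)$. After rescaling by $\sqrt{12}$, the scores $i/n-1/2$ of [15] differ from ours by $O(1/n)$, which affects none of the proofs.

We use the following notation:

- $p_0=|T|$, $\beta_{\min}=\min_{j\in T}|\beta_j|$ and $\sigma^2=\operatorname{Var}L_1$;
- $F$ is the distribution function of $L_1$;
- a tilde marks an independent copy, and $W$ is uniform on $(0,1)$ and independent of everything else;
- $K$ is a constant that may change from line to line;
- a *SNP with frequency $\nu$* is a standardized binomial$(2,\nu)$ variable.

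The vector estimated by (2) is $\theta^J=\mathbb E[X_1J(F(L_1))]$. For the Wilcoxon score we write $\theta^{\rm w}$. The parameter $\theta^0$ of [15] equals $\frac{n-1}{n}\theta^{\rm w}/\sqrt{12}$.

The *efficiency* for a predictor $j\in T$ is $(\theta^J_j)^2\sigma^2/\beta_j^2$. It is the squared correlation of the predictor with the transformed response, divided by its squared correlation with the unobserved $L_1$.

### 2.2 Identifying the support without linearity

**Theorem 1.** *Under Assumptions 1 and 2 we have $\operatorname{sign}(\theta^J)=\operatorname{sign}(\beta)$. Let $B$ be a Borel set such that $q=\mathbb P(\varepsilon_1\in B)>0$ and $\sigma_B^2=|\beta|_2^2+\operatorname{Var}(\varepsilon_1\mid\varepsilon_1\in B)<\infty$.*

*(a) If $\kappa_j=\mathbb EX_{1j}^4<\infty$, then*
$$(\theta^{\rm w}_j)^2\ \ge\ \frac{27}{125}\cdot\frac{q^4\beta_j^2}{\sigma_B^2+\beta_j^2(\kappa_j-9)/12}.$$

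*(b) If $X_{1j}$ is a SNP with frequency $\nu\in[0.1,0.5]$, then*
$$(\theta^{\rm w}_j)^2\ \ge\ \frac{27}{125}\,\big(1+\nu(1-\nu)\big)^2\,\frac{q^4\beta_j^2}{\sigma_B^2}.$$

For noise with finite variance take $B=\mathbb R$. The efficiency is then at least $27/125=0.216$ whenever $\kappa_j\le9$. Bounded sets $B$ cover heavy-tailed noise, such as the Cauchy noise of [15]. The range of $\nu$ in (b) is the one simulated there. Theorems 2 and 3 will show that neither constant can be improved.

### 2.3 Worst-case efficiency

We single out one predictor and write $Z=X_{1j}$, $b=\beta_j$ and $L=U+bZ$. Thus $U$ is independent of $Z$ and has a continuous distribution function. Put
$$\rho_J(b,U)=\mathbb E[ZJ(F(L))].$$
The classical worst-case efficiency is $\gamma_J^2$, where
$$\gamma_J=\inf\int J'(G)f^2 .$$
The infimum runs over densities $f$ with variance at most 1, and $G$ is the distribution function of $f$. By [9] and [2], $\gamma_J^2=108/125$ for Wilcoxon scores and $\gamma_J^2=1$ for normal scores. In general $0<\gamma_J\le1$. The first inequality follows from $J'\ge c_J$, and the second from the choice $G=J^{-1}$.

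Let $D=Z-\tilde Z$ and
$$w(s)=\tfrac14\,\mathbb E\big[|D|\,\mathbb I(|D|>|s|)\big].$$
This is the zero-bias density of $D$ in the sense of Goldstein and Reinert [7]. It is an even, bounded probability density that is nonincreasing in $|s|$. Define
$$m(\ell)=\inf\big\{\mathbb E\,w(V-\tilde V):\ V\text{ takes values in }[0,\ell]\big\},\qquad \chi=\lim_{\ell\to\infty}\ell\,m(\ell).$$
The limit exists by Lemma 2 in the appendix.

**Theorem 2.** *Let $Z$ have mean 0 and variance 1, and let $J$ satisfy Assumption 2. Then*
$$\lim_{b\to0}\ \inf_{\operatorname{Var}U\le1}\ \frac{\rho_J(b,U)}{b}=\chi\,\gamma_J .$$

So the worst-case efficiency is $\chi^2\gamma_J^2$, and no choice of the score function raises it above $\chi^2$. The next result evaluates the new factor.

**Theorem 3.** *We always have $1/2\le\chi\le1$. Moreover:*

*(a) $\chi=1/2$ if and only if $Z$ takes two values;*

*(b) $\chi=1$ if and only if $|\mathbb Ee^{itZ}|$ is nonincreasing in $t\ge0$;*

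*(c) $\chi=(1+\nu(1-\nu))/2$ for a SNP with frequency $\nu\in(0,1)$.*

Hence the classical bounds are uniform for normal, Laplace and gamma predictors. They are not uniform for uniform predictors or for any lattice predictor.

The factor $1/2$ has a simple explanation. Let $Z$ be binary, and let $U$ lie in narrow clusters whose spacing is slightly larger than the shift caused by $Z$. Under a smooth law the shift would carry an observation past the mass of one whole cluster. Here it only carries the observation to the top of its own cluster, which is half as far on average.

### 2.4 High-dimensional scenario

All limits below are taken as $n\to\infty$ along arbitrary sequences of models, with $J$ fixed. Put $t_n=\sqrt{2\log p/n}$.

**Assumption 3.** There is a constant $\tau$ such that $\mathbb E\exp(sX_{1j})\le\exp(\tau^2s^2/2)$ for all $s$ and $j$. Moreover, $p_0\ge1$, $\log n=o(\log p)$ and $p_0^2\log p=o(n)$.

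This includes the regime $p=\exp(n^{\alpha_1})$, $p_0=n^{\alpha_2}$, $\alpha_1+2\alpha_2<1$ discussed in [15].

#### 2.4.1 Sample size required by RankLasso

**Theorem 4.** *Suppose that Assumptions 1–3 hold. Fix $x_1>x>1$ and let $\lambda=xt_n$. With probability tending to one the minimizer in (2) is unique, $\hat T\subset T$ and $|\hat\theta-\theta^J|_\infty<x_1t_n$.*

Combining this with Theorem 1(a) gives a guarantee that needs neither linearity nor moments of the noise.

**Corollary 1.** *In the setting of Theorem 4, let $J=J_{\rm w}$ and $\kappa_j\le9$ for $j\in T$. If*
$$n\ \ge\ \frac{125}{27}\,x_1^2\,\frac{2\sigma_B^2\log p}{q^4\beta_{\min}^2},$$
*then $\mathbb P(\operatorname{sign}\hat\theta=\operatorname{sign}\beta)\to1$.*

A SNP has kurtosis $1/(2\nu(1-\nu))$, so the corollary applies to the design and the noise of Scenario 2 in [15].

For exact thresholds, let all predictors have the law of a fixed subgaussian $Z$. Fix $s_n\ge1$ such that Assumption 3 holds with $p_0=s_n$. For $A>0$ let $\mathcal M_n(A)$ be the class of models (1) that satisfy Assumption 1 and
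$$1\le p_0\le s_n,\qquad \sigma^2<\infty,\qquad n\ \ge\ A\,\frac{2\sigma^2\log p}{\beta_{\min}^2}.$$

**Theorem 5.** *Suppose that Assumption 2 holds and let $A^*=(\chi\gamma_J)^{-2}$.*

*(a) If $A>A^*$ and $\lambda=xt_n$ with $1<x<\sqrt{A/A^*}$, then $\mathbb P(\operatorname{sign}\hat\theta=\operatorname{sign}\beta)\to1$ uniformly over $\mathcal M_n(A)$.*

*(b) If $A<A^*$, then there are models in $\mathcal M_n(A)$ for which $\mathbb P(\hat T=T\text{ for some }\lambda)\to0$.*

#### 2.4.2 A modification of RankLasso

The information lost by the scores is still present in the ranks. Sort the observations by $Y_i$ and cut them into $N_1=\lceil n^{3/4}\rceil$ consecutive slices $\mathcal S_1,\dots,\mathcal S_{N_1}$ whose sizes differ by at most one. Define
$$\hat{\mathcal V}_j=\frac1n\sum_{l=1}^{N_1}\Big|\sum_{i\in\mathcal S_l}X_{ij}\Big|,\qquad \delta_n=\Big(\frac{N_1+\log p}{n}\Big)^{1/4},\qquad \hat T^+=\hat T\cup\{j:\hat{\mathcal V}_j>\delta_n\}.$$
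Slice sums of this kind come from sliced inverse regression [12].

**Theorem 6.** *(a) Suppose that Assumption 2 holds, $A>\gamma_J^{-2}$ and $\lambda=xt_n$ with $1<x<\gamma_J\sqrt A$. Then $\mathbb P(\hat T^+=T)\to1$ uniformly over $\mathcal M_n(A)$.*

*(b) If $A<1$, then no procedure based on $(X_i,Y_i)_{i\le n}$ recovers $T$ with probability tending to one uniformly over $\mathcal M_n(A)$.*

With normal scores $\gamma_J=1$, so $\hat T^+$ attains the optimal constant for every subgaussian law of the predictors. Part (b) is proved for the linear model with Gaussian noise. Thus not knowing the link and the noise law costs nothing at this order.

### 2.5 Road map to the proofs

The Wilcoxon coefficient equals $\sqrt{12}\,\mathbb Ew((U-\tilde U)/b)$ for $b>0$, so it is an interaction energy of the law of $U$. Theorem 1 follows by placing a mixture of triangular densities below $w$ and applying the Hodges–Lehmann inequality to smoothed versions of $U$. Positive definite minorants are a standard tool for energy bounds, see [4].

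Theorem 2 separates two scales. On scale $b$ the mass of $U$ can be rearranged freely, which produces $\chi$. On scale 1 the variance constraint acts, which produces $\gamma_J$. For Theorem 6 we show that any loss on the small scale forces the conditional mean of $Z$ given the rank to oscillate with nonvanishing amplitude. The statistic $\hat{\mathcal V}_j$ detects these oscillations.

## 3. Examples

The table lists the thresholds for $A$ given by Theorems 3, 5 and 6.

| Predictors | $\chi$ | RankLasso | Normal scores | Normal scores with $\hat T^+$ |
|---|---|---|---|---|
| normal | 1 | 1.157 | 1 | 1 |
| SNP, $\nu=0.5$ | 0.625 | 2.963 | 2.56 | 1 |
| SNP, $\nu=0.1$ | 0.545 | 3.897 | 3.367 | 1 |
| binary | 0.5 | 4.630 | 4 | 1 |

The loss does not require unusual noise, because the other predictors can create the clusters. Take symmetric $\pm1$ predictors, $\beta_1=1$, $N$ further coefficients equal to $r>1$, and Gaussian noise whose variance tends to zero. Here $w=\frac14\mathbb I(|s|<2)$, and formula (4) below gives
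$$\theta_1^{\rm w}\to\frac{\sqrt{12}}4\binom{2N}{N}4^{-N}.$$
As $N\to\infty$ and then $r\downarrow1$, the efficiency for the first predictor tends to $3/(4\pi)$. With normal predictors, the same coefficients and the same noise, it equals $3/\pi$.

## APPENDIX

Replacing $Z$ by $-Z$ changes neither $w$ nor $\chi$. In arguments about one relevant predictor we therefore assume that $b>0$.

## A. Results from Subsection 2.2

Let
$$c(s)=\mathbb E[Z\,\mathbb I(Z>s)],\qquad k(s)=\mathbb E\,c(s+\tilde Z),\qquad C(y)=\mathbb E[Z\,\mathbb I(L>y)]=\mathbb E\,c\Big(\frac{y-U}b\Big).$$
The function $c$ is the zero-bias density of $Z$, so $0\le c\le1$ and $\int c=1$. It is also Yitzhaki's regression weight [19].

**Lemma 1.** *If $h\ge0$ is continuous on $(0,1)$ and has a primitive $H\in L^2(0,1)$, then*
$$\mathbb E[ZH(F(L))]=\mathbb E[h(F(L))C(L)]=\mathbb E\Big[h(F(\tilde L))\,c\Big(\frac{\tilde U-U}b+\tilde Z\Big)\Big]. \tag{3}$$
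*Moreover, $k(s)+k(-s)=2w(s)$ outside a countable set. With $\mathcal E=\mathbb E\,w((U-\tilde U)/b)$ we have*
$$\rho_{J_{\rm w}}(b,U)=\sqrt{12}\,\mathcal E,\qquad \rho_J(b,U)\ge c_J\,\mathcal E. \tag{4}$$

*Proof.* Write
$$H(F(L))-H(1/2)=\int_0^1h(t)\,[\mathbb I(F(L)>t)-\mathbb I(1/2>t)]\,dt.$$
The integrand has constant sign in $t$, so Fubini's theorem applies after multiplication by $Z$. Since $\mathbb EZ=0$, the left side of (3) equals $\int_0^1 h(t)\,\mathbb E[Z\,\mathbb I(F(L)>t)]\,dt$. Substituting the uniform variable $F(\tilde L)$ for $t$ gives (3).

Next, $k(s)=\mathbb E[Z\,\mathbb I(D>s)]$ and
$$k(-s)=-\mathbb E[Z\,\mathbb I(D\le-s)]=-\mathbb E[\tilde Z\,\mathbb I(D\ge s)].$$
If $s\ge0$ is not an atom of $D$, their sum is $\mathbb E[D\,\mathbb I(D>s)]=2w(s)$. Since $\tilde U-U$ is symmetric and has no atoms, (4) follows from (3). ∎

*Proof of Theorem 1.* If $\beta_j=0$, then $\theta^J_j=0$ by independence. Otherwise $\mathcal E>0$, because $w$ is positive near zero, and (4) gives the sign.

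Suppose first that $B=\mathbb R$, so that $\operatorname{Var}U=\sigma^2-b^2$. Let $\Delta_a(s)=a^{-1}(1-|s|/a)_+$ and let $f_a$ be the density of $U+abW$. Then
$$\int f_a^2=\frac{\mathbb E(ab-|U-\tilde U|)_+}{(ab)^2}=\frac1b\,\mathbb E\,\Delta_a\Big(\frac{U-\tilde U}b\Big).$$
The Hodges–Lehmann inequality [9] states that a density with variance $s^2$ satisfies $\int f^2\ge3/(5\sqrt5\,s)$. The variance of $f_a$ is $\sigma^2+b^2(a^2-12)/12$.

Assume that $w\ge\int\Delta_a\,\Lambda(da)$ for a finite measure $\Lambda$ on $(0,\infty)$ with mass $|\Lambda|$, and put $\alpha=|\Lambda|^{-1}\int a^2\Lambda(da)$. Jensen's inequality gives
$$\mathcal E\ \ge\ \frac{3}{5\sqrt5}\cdot\frac{|\Lambda|\,b}{\sqrt{\sigma^2+b^2(\alpha-12)/12}}. \tag{5}$$

For (a) we use the minorant
$$v_0(s)=\tfrac14\,\mathbb E(|D|-|s|)_+\le w(s).$$
It corresponds to $\Lambda(da)=\frac14a^2\,\mathbb P(|D|\in da)$. Hence $|\Lambda|=1/2$ and $\alpha=\mathbb ED^4/2=\kappa_j+3$, and (5) gives (a).

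For (b) put $\zeta=\nu(1-\nu)$ and $d=(2\zeta)^{-1/2}$. Then $\mathbb P(|D|=d)=4\zeta(1-2\zeta)$ and $\mathbb P(|D|=2d)=2\zeta^2$. So $w$ equals $d\zeta(1-\zeta)$ on $[0,d)$, equals $d\zeta^2$ on $[d,2d)$, and vanishes on $[2d,\infty)$. The function
$$v_1=\frac{1-3\zeta}2\,\Delta_d+2\zeta\,\Delta_{2d}$$
interpolates $w$ linearly at $0,d,2d$, so $v_1\le w$. Here
$$|\Lambda|=\frac{1+\zeta}2,\qquad \alpha=\frac{1+13\zeta}{2\zeta(1+\zeta)}.$$
The inequality $\alpha\le12$ is equivalent to $24\zeta^2+11\zeta\ge1$, which holds for $\zeta\ge0.09$. This proves (b).

For general $B$, keep in $\mathcal E$ only the event that both noise variables lie in $B$. It has probability $q^2$, and (5) applies conditionally on it, with $\sigma_B$ in place of $\sigma$. ∎

## B. Results from Subsection 2.3

We need two auxiliary facts about $\chi$.

**Lemma 2.** *The limit $\chi$ exists and $\chi=\sup_\ell\ell\,m(\ell)\le1$. If $v$ is continuous and positive definite and $0\le v\le w$, then $\chi\ge\int v$.*

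*Proof.* Since $w$ is bounded below near zero, $m(\ell)>0$. Splitting $[0,\ell_1+\ell_2]$ in two and dropping the cross terms gives
$$m(\ell_1+\ell_2)\ge\min_{0\le u\le1}\big[u^2m(\ell_1)+(1-u)^2m(\ell_2)\big]=\big(1/m(\ell_1)+1/m(\ell_2)\big)^{-1}.$$
Thus $1/m$ is subadditive and nondecreasing. By Fekete's lemma the limit exists and equals the supremum. A uniform $V$ gives $\ell\,m(\ell)\le1$.

For the second claim, let $v\not\equiv0$. Apply the Cauchy–Schwarz inequality for the kernel $v(x-y)$ to the law of $V$ and Lebesgue measure on $[-M,\ell+M]$. It gives
$$\Big(\int_{-M}^Mv\Big)^2\le m(\ell)\,(\ell+2M)\int v .$$
Let $\ell\to\infty$ and then $M\to\infty$. ∎

**Lemma 3.** *For every $\eta>0$ there are $\ell>0$ and an atomless $V\in[0,\ell]$ such that*
$$\chi_V:=\ell\sum_{j\in\mathbb Z}\mathbb E\,w(j\ell+\tilde V-V)\le\chi+\eta .$$

*Proof.* Take $V_0\in[0,\ell_0]$ with $\mathbb Ew(V_0-\tilde V_0)\le(\chi+\delta)/\ell_0$, and let $Q_0$ be its quantile function. Put $V=Q_0(W)+\delta\ell_0W$ and $\ell=(1+2\delta)\ell_0$. Then $V$ is atomless and $|V-\tilde V|\ge|Q_0(W)-Q_0(\tilde W)|$. Hence the term $j=0$ contributes at most $(1+2\delta)(\chi+\delta)$.

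For $j\ne0$ we have $|j\ell+\tilde V-V|\ge(|j|-1)\ell+\delta\ell_0$. These terms contribute at most $2\ell\,w(\delta\ell_0)+2\int_{\delta\ell_0}^\infty w$. This tends to zero as $\ell_0\to\infty$, because $w$ is monotone and integrable. Choose $\delta$ small and then $\ell_0$ large. ∎

*Proof of Theorem 2.* **Lower bound.** Let $0\le\eta<m(\ell)$ and let $v\ge0$ satisfy $v(s)+v(-s)\ge2w(s)-2\eta$ outside a countable set. Cut a bounded interval $I$ into $\lceil|I|/(\ell b)\rceil$ cells of length at most $\ell b$. Keeping only pairs from the same cell, we obtain
$$\mathbb E\Big[v\Big(\frac{\tilde U-U}b\Big);\,U,\tilde U\in I\Big]\ge(m(\ell)-\eta)\sum_{\rm cells}\mathbb P(U\in{\rm cell})^2\ge\frac{(m(\ell)-\eta)\,\ell b}{|I|+\ell b}\,\mathbb P(U\in I)^2. \tag{6}$$

Take $b_n\downarrow0$ and centred $U_n$ with variance at most 1 such that $\rho_J(b_n,U_n)/b_n\to r<\infty$. We must show that $r\ge\chi\gamma_J$. Along a subsequence, $U_n$ converges weakly to a law $G$ with variance at most 1. By (4) and by (6) with $v=w$, $\eta=0$ and $\ell=1$,
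$$\mathbb P(U_n\in I)^2\le K(|I|+b_n).$$
So $G$ is continuous, and the distribution functions $F_n$ of $U_n+b_nZ$ converge to $G$ uniformly. Let $O=\{y:0<G(y)<1\}$.

Consider finitely many disjoint bounded intervals $I$ whose closures lie in $O$. In (3) with $h=J'$, keep only the event that $|\tilde Z|\le M$ and that $U_n,\tilde U_n$ lie in the same $I$. On this event $\tilde L$ is within $Mb_n$ of $I$. Apply (6) with
$$v(s)=\mathbb E[c(s+\tilde Z)\,\mathbb I(|\tilde Z|\le M)],\qquad \eta=\mathbb P(|Z|>M).$$
Letting $n\to\infty$, then $M\to\infty$ and then $\ell\to\infty$, we get
$$r\ \ge\ \chi\sum_I\inf_{y\in I}J'(G(y))\,\frac{G(I)^2}{|I|}, \tag{7}$$
where $G(I)$ is the mass of $I$. This inequality extends to countable families.

Use in (7) all dyadic intervals of length $2^{-i}$ with closures in $O$. The histograms $\sum_IG(I)\,\mathbb I_I/|I|$ are then bounded in $L^2$, and they converge weakly to the law $G$. Hence $G$ has a density $f\in L^2$, and the histograms converge to $f$ almost everywhere. By Fatou's lemma,
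$$r\ge\chi\int J'(G)f^2\ge\chi\gamma_J.$$

**Upper bound.** We first choose a convenient density. If $f$ has quantile function $Q$, then differentiating $G(Q(t))=t$ almost everywhere gives $\int J'(G)f^2=\int_0^1J'/Q'$. Replace $Q$ by $(Q+\eta\operatorname{logit})/(1+2\eta)$. This increases the integral by a factor of at most $1+2\eta$. The new variance is below 1, because the logistic law has standard deviation below 2. For the new law, $\operatorname{logit}G$ is Lipschitz.

We can therefore fix $f$ such that $\int J'(G)f^2$ is arbitrarily close to $\gamma_J$, the variance is below 1, and $\log G$ and $\log(1-G)$ are Lipschitz. In particular $f$ is bounded.

Let $U_0$ have density $f$, let $\ell$ and an independent $V$ be as in Lemma 3, and put
$$N=\lfloor U_0/(\ell b)\rfloor,\qquad U=\ell bN+bV.$$
Then $U$ is atomless and $|U-U_0|\le\ell b$, so $\operatorname{Var}U\le1-b^2$ for small $b$.

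Write $J'=h+h_1$, where $h$ is continuous with compact support in $(0,1)$, $0\le h\le J'$, and $h=J'$ on $[\delta,1-\delta]$. Let $H$ and $H_1$ be primitives of $h$ and $h_1$. We bound their contributions to $\rho_J(b,U)$ separately.

We start with $H_1$. The Lipschitz properties of $\log G$ and $\log(1-G)$ are preserved under mixtures of translates, so the distribution function $F_0$ of $U_0+bZ$ has them too. Since $F_0(y-\ell b)\le F(y)\le F_0(y+\ell b)$, Assumption 2 gives
$$|H_1(F(y))-H_1(F(y_1))|\le K(|y-y_1|+2\ell b).$$
The left side vanishes if both values of $F$ lie in $[\delta,1-\delta]$. Therefore
$$\mathbb E[ZH_1(F(L))]=\tfrac12\mathbb E\big[D\{H_1(F(U+bZ))-H_1(F(U+b\tilde Z))\}\big]\le Kb\,\mathbb E\big[|D|(|D|+2\ell)\,\mathbb I_\Omega\big],$$
where $\mathbb P(\Omega)\le4\delta$ and $K$ does not depend on $b$ or $\delta$. The last expectation tends to zero as $\delta\to0$, uniformly in $b$.

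For $H$ we use (3). We have
$$C(y)=\mathbb E\big[Z\{\mathbb I(U+bZ>y)-\mathbb I(U>y)\}\big]\le\|f\|_\infty(1+2\ell)\,b .$$
Moreover, $h(F(\tilde L))-h(G(\ell b\tilde N))$ is bounded and tends to zero in probability as $b\to0$. Writing $u_i=\mathbb P(N=i)$, we get
$$\frac1b\,\mathbb E[ZH(F(L))]=\sum_{j\in\mathbb Z}\ell\,\mathbb E\,k(j\ell+\tilde V-V)\cdot\frac1{\ell b}\sum_{i\in\mathbb Z}h(G(i\ell b))\,u_iu_{i-j}+o(1).$$
The second factor is at most $\|h\|_\infty\|f\|_\infty$. For each $j$ it tends to $\int h(G)f^2$, because the histograms of $f$ converge to $f$ in $L^2$. The first factors are nonnegative, and by Lemma 1 and symmetry they sum to $\chi_V$. By dominated convergence the limit is $\chi_V\int h(G)f^2\le\chi_V\int J'(G)f^2$.

We have shown that for every $\eta>0$ and all sufficiently small $b$ there is $U$ with
$$\operatorname{Var}U\le1-b^2,\qquad \rho_J(b,U)\le(\chi\gamma_J+\eta)\,b. \tag{8}$$
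This completes the proof. ∎

*Proof of Theorem 3.* By Pólya's criterion, an even continuous function that is convex on $[0,\infty)$ and tends to zero is positive definite. Lemma 2 with $v_0$ gives $\chi\ge1/2$.

(a) If $Z$ takes two values at distance $d$, then $w=(2d)^{-1}\mathbb I(|s|<d)$. Taking $V$ uniform on $\{d,2d,\dots,Nd\}$ gives $Nd\,m(Nd)\le1/2$.

Suppose instead that the support of $Z$ contains points $z_1<z_2<z_3$. Then $s_0=z_2-z_1$ lies in the support of $|D|$, so $v_0$ is not affine on any neighbourhood of $s_0$. The difference $w(s)-v_0(s)=s\,\mathbb P(|D|>s)/4$ is bounded away from zero near $s_0$. Replace $v_0$ by its chord on short symmetric intervals around $\pm s_0$. The result is a minorant of $w$ that is convex on $[0,\infty)$ and has integral above $1/2$. Hence $\chi>1/2$.

(b) Let $\psi(t)=|\mathbb Ee^{itZ}|^2=\mathbb E\cos(tD)$. The Fourier transform of $w$ is
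$$\hat w(t)=\frac{\mathbb E[D\sin(tD)]}{2t}=-\frac{\psi'(t)}{2t}.$$
If $\psi$ is nonincreasing, then $\hat w\ge0$. A bounded integrable function with nonnegative transform agrees almost everywhere with a continuous positive definite function. Since $w$ is right-continuous in $|s|$, the two agree everywhere. Lemma 2 with $v=w$ gives $\chi=1$.

Otherwise $\hat w(t)<0$ for some $t>0$. Let $\ell$ be a multiple of $2\pi/t$ and let $V$ have density $(1+\cos ty)/\ell$ on $[0,\ell]$. Extending the inner integral in $\mathbb Ew(V-\tilde V)$ to the whole line gives
$$\ell\,m(\ell)\le\frac1\ell\int_0^\ell(1+\cos ty)(1+\hat w(t)\cos ty)\,dy=1+\frac{\hat w(t)}2 .$$
Hence $\chi<1$.

(c) The inequality $v_1\le w$ holds for every $\nu$, so $\chi\ge(1+\zeta)/2$ by Lemma 2. Taking $V$ uniform on $\{d,\dots,Nd\}$ gives $Nd\,m(Nd)\le d\,(w(0)+2w(d))=(1+\zeta)/2$. ∎

## C. Results from Subsection 2.4

We write $\theta=\theta^J$ and
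$$\hat\Sigma=\frac1n\sum_iX_iX_i^\top,\qquad \hat\rho=\frac1n\sum_ia_{R_i}X_i,\qquad S=\hat\rho-\hat\Sigma\theta.$$

**Lemma 4.** *Under Assumptions 1–3:*

*(i) $\max_{j,l}|(\hat\Sigma-I)_{jl}|=O_P(t_n)$;*

*(ii) $\max_{j\in T}|S_j|=o_P(t_n)$;*

*(iii) $\max_{j\notin T}|S_j|\le(1+o_P(1))\,t_n$;*

*(iv) $\max_{j\notin T}|\hat\rho_j|\ge(1-o_P(1))\,t_n$.*

*Proof.* Claim (i) follows from Bernstein's inequality and a union bound, since $t_n\to0$.

Put $\xi_i=J(F(L_i))$. The function $J$ is $C_J$-Lipschitz in $\operatorname{logit}t$, so $\xi_i$ has all moments. The variable $\operatorname{logit}W_{(i)}$ is the difference of the logarithms of two independent gamma variables with shapes $i$ and $n+1-i$. Its variance is therefore at most $2/i+2/(n+1-i)$, and
$$\mathbb E\sum_i(a_{R_i}-\xi_i)^2=\sum_i\operatorname{Var}J(W_{(i)})=O(\log n). \tag{9}$$
In particular $n^{-1}\sum a_i^2\to1$. By Jensen's inequality, $n^{-1}\sum|a_i|^3\le\int|J|^3$.

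The variables $e_i=\xi_i-\theta^\top X_i$ are i.i.d. with $\mathbb E[X_ie_i]=0$ and $\mathbb Ee_i^2=1-|\theta|_2^2$. Thus $|\theta|_2\le1$, and every moment of $X_{ij}e_i$ is bounded uniformly in $n$ and $j$.

Truncate the products $X_{ij}e_i$, $j\in T$, at $n^{1/4}$. By the bound on eighth moments, this changes any of them with probability $O(p_0/n)$, and it changes their means by $O(n^{-7/4})$. Since $p_0\le\sqrt n$ eventually, Bernstein's inequality gives
$$\max_{j\in T}\Big|\frac1n\sum_iX_{ij}e_i\Big|=O_P\big(\sqrt{\log n/n}\big).$$
By (9), (i) and the Cauchy–Schwarz inequality, replacing $\xi_i$ by $a_{R_i}$ costs the same order. As $\log n=o(\log p)$, we obtain (ii).

For the last two claims, condition on the responses and the relevant predictors. The columns $j\notin T$ remain independent and keep their laws. Subgaussianity implies that $|\log\mathbb Ee^{sX_{1j}}-s^2/2|\le K|s|^3$ for all $s$. So for fixed $y$ and weights $u_i$ with $n^{-1}\sum|u_i|^3=O(1)$,
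$$\log\mathbb E\exp\Big(yt_n\sum_iu_iX_{ij}\Big)=\Big(\frac{y^2}n\sum_iu_i^2+o(1)\Big)\log p, \tag{10}$$
uniformly in $j\notin T$.

The weights $u_i=a_{R_i}-\theta^\top X_i$ have mean square at most $1+o_P(1)$ and mean absolute cube $O_P(1)$. Chernoff's bound shows that the conditional probability of $|S_j|>yt_n$ is at most $2p^{-y^2+o_P(1)}$. A union bound with $y>1$ gives (iii).

Now take $u_i=a_{R_i}$. By (10), the variables $\hat\rho_j/t_n$ have limiting scaled cumulant function $y^2/2$ at speed $2\log p$. The Gärtner–Ellis theorem [6, Theorem 2.3.6] gives $\mathbb P(\hat\rho_j>yt_n)=p^{-y^2+o(1)}$ for $y>0$. This holds along every sequence of indices $j\notin T$, hence uniformly. There are at least $p/2$ conditionally independent columns, so taking $y<1$ gives (iv). ∎

*Proof of Theorem 4.* We use the primal–dual witness construction of Wainwright [17]. Let $\bar\theta$ minimize (2) over vectors supported on $T$. Then $\hat\Sigma_{TT}(\bar\theta-\theta)_T=S_T-\lambda z$ for some $z$ with $|z|_\infty\le1$. By Lemma 4(i), the $\ell_\infty$ operator norm of $\hat\Sigma_{TT}-I$ is $O_P(p_0t_n)=o_P(1)$. Hence $|\bar\theta-\theta|_\infty\le(x+o_P(1))t_n$.

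Uniformly in $j\notin T$,
$$|\hat\rho_j-(\hat\Sigma\bar\theta)_j|\le|S_j|+O_P(p_0t_n^2)\le(1+o_P(1))\,t_n.$$
This is below $\lambda$ with probability tending to one. Together with the invertibility of $\hat\Sigma_{TT}$, it shows that $\bar\theta$ is the unique minimizer of (2). ∎

*Proof of Theorem 5.* (a) Rescale so that $\sigma=1$. Then $\beta_{\min}\ge\sqrt A\,t_n$. By (4) and Theorem 1(a),
$$|\theta_j|\ge|\beta_j|/K\quad\text{for all }j. \tag{11}$$
Take any sequence $j_n\in T$. Along subsequences with $\beta_{j_n}\to0$, Theorem 2 gives $\liminf|\theta_{j_n}|/t_n\ge\sqrt{A/A^*}$. Along subsequences with $\beta_{j_n}$ bounded away from zero, this ratio diverges by (11). Now apply Theorem 4 with $x<x_1<\sqrt{A/A^*}$, together with the sign statement of Theorem 1.

(b) Let $T=\{1\}$ and $\beta_1=b=\sqrt A\,t_n$. Take as noise the variable $U$ from (8), with $\eta$ so small that $x_0=(\chi\gamma_J+\eta)\sqrt A<1$. This model belongs to $\mathcal M_n(A)$, and Lemma 4 gives $|\hat\rho_1|\le(x_0+o_P(1))t_n$.

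Suppose that a minimizer has support $\{1\}$ for some $\lambda$. The optimality conditions give
$$|\hat\rho_1|=\lambda+\hat\Sigma_{11}|\hat\theta_1|,\qquad |\hat\rho_j|\le\lambda+|\hat\Sigma_{j1}|\,|\hat\theta_1|\quad(j\ne1).$$
With probability tending to one, $|\hat\Sigma_{j1}|\le\hat\Sigma_{11}$ for all $j$, and then $\max_{j\ne1}|\hat\rho_j|\le|\hat\rho_1|$. By Lemma 4(iv), the probability of this inequality tends to zero. ∎

The next lemma is the main step towards Theorem 6. For a single predictor define
$$\mathcal V_N(b,U)=\sum_{i=1}^N\Big|\mathbb E\Big[Z\,\mathbb I\Big(\frac{i-1}N<F(L)\le\frac iN\Big)\Big]\Big|.$$

**Lemma 5.** *Suppose that $\mathbb EZ^6<\infty$, $b_n\downarrow0$, $\operatorname{Var}U_n\le1$, $N_n^{-5/6}=o(b_n)$ and $\mathcal V_{N_n}(b_n,U_n)\to0$. Then $\liminf\rho_J(b_n,U_n)/b_n\ge\gamma_J$.*

*Proof.* Pass to a subsequence along which the ratio tends to $r<\infty$. As in the proof of Theorem 2, we may assume that $U_n$ converges weakly to a law $G$ with density $f\in L^2$ and variance at most 1, and that $F_n\to G$ uniformly. We drop the index $n$ where possible. For the cells $I_i=[ib,(i+1)b)$, inequality (4) gives
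$$\sum_i\mathbb P(U\in I_i)^2\le\mathcal E/m(1)\le Kb. \tag{12}$$

Let $\Gamma(t)=\mathbb E[Z\,\mathbb I(F(L)>t)]$, so that $C=\Gamma\circ F$. Put $\bar C(y)=\Gamma(\lfloor NF(y)\rfloor/N)$. By Hölder's inequality, $\sup|C-\bar C|\le KN^{-5/6}=o(b)$. The total variation of $\bar C$ is at most $\mathcal V_N$.

Fix an integer $M$ and $\delta>0$. Call a cell *bad* if $\bar C$ oscillates by more than $\delta b$ on its $Mb$-neighbourhood. Each point lies in at most $2M+2$ such neighbourhoods, so there are at most $(2M+2)\mathcal V_N/(\delta b)$ bad cells. By (12) and the Cauchy–Schwarz inequality, the probability that $U$ lies in a bad cell tends to zero.

Let $Z^*$ be independent of $(U,Z)$ with density $c$. Then $L^*=U+bZ^*$ has density $f_n=C/b$, and it converges in law to $G$. Since $M$ and $\delta$ were arbitrary,
$$f_n(L)-f_n(L^*)\to0\quad\text{in probability}. \tag{13}$$

Let $\phi$ be continuous with compact support in $O=\{0<G<1\}$ and $0\le\phi\le J'(G)$. Let $u$ be continuous with $0\le u\le M_1$. Note that $y\min(y,2M_1)\ge2uy-u^2$ for $y\ge0$. Using first (3) and then (13), we obtain
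$$\begin{aligned}
r&\ge\liminf\mathbb E\big[\phi(L)\min(f_n(L),2M_1)\big]=\liminf\int\phi\,f_n\min(f_n,2M_1)\\
&\ge\lim\int\phi\,(2uf_n-u^2)=\int\phi\,(2uf-u^2).
\end{aligned}$$
Let $u\to f$ in $L^2$ and then $\phi\uparrow J'(G)$ on $O$. This gives $r\ge\int J'(G)f^2\ge\gamma_J$. ∎

*Proof of Theorem 6.* (a) For $j\notin T$, the statistic $\hat{\mathcal V}_j$ is the maximum of $2^{N_1}$ signed averages of a column that is independent of the slices. Thus
$$\mathbb P\Big(\max_{j\notin T}\hat{\mathcal V}_j>\delta_n\Big)\le p\,2^{N_1}\exp\big(-n\delta_n^2/(2\tau^2)\big)\to0,$$
because $n\delta_n^2/(N_1+\log p)\to\infty$. By Theorem 4, $\hat T^+\subset T$ with probability tending to one.

For the reverse inclusion, rescale so that $\sigma=1$. Let $N_0=\lceil n^{2/3}\rceil$, so that $N_0^{-5/6}=o(t_n)$, and let $\mathcal V^{(j)}$ be the value of $\mathcal V_{N_0}$ for predictor $j$. Fix $x<x_1<\gamma_J\sqrt A$. We claim that there is $\delta>0$ such that, for large $n$, every $j\in T$ satisfies
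$$|\theta_j|\ge x_1t_n\quad\text{or}\quad\mathcal V^{(j)}\ge\delta. \tag{14}$$
If not, there is a subsequence of indices with $|\theta_j|<x_1t_n$ and $\mathcal V^{(j)}\to0$. Then $\beta_j\to0$ by (11), and Lemma 5 gives $\liminf|\theta_j|/t_n\ge\gamma_J\sqrt A$. This is a contradiction.

By Theorem 4, all predictors that satisfy the first condition in (14) belong to $\hat T$ with probability tending to one. For the others, choose a function $\omega_j$ with values $\pm1$, constant on each interval $((i-1)/N_0,i/N_0]$, such that $\mathbb E[X_{1j}\omega_j(F(L_1))]=\mathcal V^{(j)}$. Since $p_0/n\to0$, Chebyshev's inequality gives
$$\frac1n\sum_iX_{ij}\,\omega_j(F(L_i))=\mathcal V^{(j)}+o_P(1)\quad\text{uniformly in }j\in T.$$
The sign $\omega_j(F(L_i))$ is constant on all but at most $N_0$ slices. The exceptional slices contain at most $N_0(n/N_1+1)=o(n)$ observations. By the Cauchy–Schwarz inequality, the left side is therefore at most $\hat{\mathcal V}_j+o(1)\hat\Sigma_{jj}^{1/2}$. Hence $\hat{\mathcal V}_j\ge\delta-o_P(1)$ uniformly over these predictors. Since $\delta_n\to0$, they all belong to $\hat T^+$ with probability tending to one.

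(b) Let $T=\{j\}$ with $j$ uniform on $\{1,\dots,p\}$. Take $\beta_j=b=\sqrt A\,t_n$, the identity link and $N(0,1-b^2)$ noise. The mutual information between $j$ and the data is at most the mean Kullback–Leibler divergence from the model with $\beta=0$ and the same noise. This divergence equals
$$\frac{nb^2}{2(1-b^2)}=(A+o(1))\log p.$$
By Fano's inequality, the average probability of recovering $T$ is at most $A+o(1)$. ∎
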